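\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}

\title{On the Cost of Shuffling in Ranking-based Tests of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ranking-based independence test of Limnios and Cl\'emen\c{c}on is analyzed as if shuffling $n$ observations from a joint law $F$ produced $n$ i.i.d.\ pairs from the product $H\otimes G$ of its marginals. This fails under every alternative, and we determine how far it can be repaired. Suppose that the whole output must approach its target law in total variation, for each fixed $F$. If the $\chi^2$-information of $F$ is finite, a pair from $H\otimes G$ costs exactly $1+\rho(F)$ observations, where $\rho(F)$ is the maximal correlation. If it is infinite and the marginals are atomless, a pair costs exactly two observations, however small $\rho(F)$ may be. These costs are attained by a scheme that does not know $F$, needs no smoothness, and is exact under independence at every sample size. No scheme does better at all the laws in a neighborhood of $F$. If the convergence must be uniform on a neighborhood, the cost is two at every law with atomless marginals, product laws included.
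\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Consider $N$ independent copies $Z_i=(X_i,Y_i)$ of a random pair with unknown law $F$ on a product $\Z=\X\times\Y$ of standard Borel spaces, and write $H$ and $G$ for the marginals. Limnios and Cl\'emen\c{c}on \cite{LC} test the hypothesis
\[
\cH_0:\ F=H\otimes G
\]
by reducing it to a two-sample problem. A \emph{positive} sample from $F$ is compared with a \emph{negative} sample from $H\otimes G$, first by a bipartite ranking algorithm and then by a rank statistic.

The negative sample is not observed and has to be manufactured. Proposition 1 of \cite{LC} asserts that permuting the $Y_i$ within a block of $n_-$ observations yields $n_-$ i.i.d.\ pairs with law $H\otimes G$. The type-II error bound of that paper is derived from this assertion through the concentration inequalities of \cite{CLV}. The assertion is correct under $\cH_0$, but it fails under every alternative (see Section \ref{ssec:schemes}). It becomes true if each negative pair takes its two coordinates from two fresh observations. We ask how many observations a negative pair really costs.

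\paragraph{Sampling from the product of the marginals.}
Spending two observations per pair is the usual device in distribution testing, see \textit{e.g.} \cite{Batu,DK}. We know of no earlier study of whether this factor is necessary. The question is one of Le Cam deficiency between two experiments \cite{Torg}, and is thus related to sample amplification \cite{AGSV,AGHSV}, where the target is a larger sample from the same law. We borrow from \cite{AGHSV} the idea of modifying a sufficient statistic and regenerating a sample from it, and from \cite{Carter} the passage between multinomial and Gaussian vectors. The maximal correlation \cite{Renyi} is known to constrain non-interactive simulation \cite{Wits,KA}. In that problem the law is known and the parties are separated, whereas here the law is unknown and one agent holds all the data.

\paragraph{Our contributions.}
Let $\rho(F)$ be the maximal correlation of $F$, let $\chi^2(F)$ be its $\chi^2$-information, and set
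\begin{equation}\label{eq:cost}
c(F)=\begin{cases}1+\rho(F)&\text{if }\chi^2(F)<\infty,\\ 2&\text{if }\chi^2(F)=\infty.\end{cases}
\end{equation}
Suppose that $a_+N$ positive and $a_-N$ negative pairs are wanted, with an error in total variation that vanishes as $N\to\infty$. We prove the following.
\begin{enumerate}
\item[1)] A single scheme succeeds at every $F$ such that $a_++c(F)a_-\le1$. It is exact under $\cH_0$ for all $N$, so it preserves the level guarantee of \cite{LC} (Theorem \ref{thm:upper}).
\item[2)] No scheme succeeds uniformly on a neighborhood of a law with atomless marginals unless $a_++2a_-\le1$ (Theorem \ref{thm:uniform}).
\item[3)] If $a_++c(F_0)a_->1$, every scheme fails at some fixed law arbitrarily near $F_0$. When $\chi^2(F_0)=\infty$ this statement assumes atomless marginals, and the error comes arbitrarily close to one (Theorem \ref{thm:point}).
\end{enumerate}
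For negative samples alone, with $a_-<1$, $\chi^2<\infty$ and $\rho<1$, we also obtain the exact limit of the best possible error (Corollary \ref{cor:exact}).

The lower bound $1+\rho$ comes from a comparison of Fisher informations, a classical technique. The main work is to show that it is attained in a model with no regularity at all, and that a second obstruction, which Fisher information does not detect, takes over when $\chi^2(F)$ is infinite.

\paragraph{Connection to the broken sample problem.}
The closest earlier results concern the uniform shuffle. Bai and Hsing \cite{BH} showed that, if $\chi^2(F)<\infty$ and $\rho(F)<1$, a shuffled sample cannot be told from an i.i.d.\ one with vanishing error. Jiao, Wu and Xu \cite{JWX} proved the converse and treated unequal sample sizes. These works analyze one fixed way of breaking the pairs, whereas we optimize over all randomized maps, including those that adapt to the data or invent new points. Their second moment formula (Lemma \ref{lem:broken}) is an ingredient of our upper bound, and the bilinear statistic in our uniform lower bound is modeled on the spectral statistics of \cite{JWX}.

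Section \ref{sec:prelim} sets up the problem, Section \ref{sec:main} gives the scheme and the theorems, and Section \ref{sec:ex} works out examples. Concluding remarks are in Section \ref{sec:conc}, and the proofs are in the appendices.

\section{PRELIMINARIES}\label{sec:prelim}

We write $\mu_F=H\otimes G$ and $\tv{P-Q}=\sup_A|P(A)-Q(A)|$. The Gaussian law with mean $z$ and covariance $\Sigma$ is $\cN(z,\Sigma)$. The total mass of a measure $Q$ is $|Q|$. For a symmetric matrix $S$, the matrix $S_+$ is obtained by replacing the negative eigenvalues by zero.

\subsection{Sampling Schemes and Their Error}\label{ssec:schemes}

Throughout, $a_+\ge0$ and $a_->0$ are fixed, with $a_++a_-\le1$, and $n_\pm=\lfloor a_\pm N\rfloor$.

\begin{definition}
A \emph{scheme} is a sequence of Markov kernels $K_N$ from $\Z^N$ to $\Z^{n_++n_-}$. Its \emph{error} at $F$ is
\[
e_N(F)=\tv{K_NF^{\otimes N}-F^{\otimes n_+}\otimes\mu_F^{\otimes n_-}} .
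\]
\end{definition}

Any probability bound proved for a ranking algorithm or a two-sample test under i.i.d.\ sampling holds for the output of a scheme, up to the additive term $e_N(F)$.

\paragraph{Shuffling.}
Proposition 1 of \cite{LC} amounts to saying that a random permutation achieves $e_N\equiv0$ with $(a_+,a_-)=(p,1-p)$. Suppose that $F\ne\mu_F$, and choose bounded $f,g$ with $\mathrm{Cov}_F(f(X),g(Y))\ne0$. For any random permutation $\sigma$ of $\{1,\dots,n_-\}$,
\[
\mathrm{Cov}\Big(\sum_{i\le n_-}f(X_i),\sum_{i\le n_-}g(Y_{\sigma(i)})\Big)=n_-\,\mathrm{Cov}_F(f(X),g(Y))\neq0 .
\]
This covariance is zero for an i.i.d.\ sample from $\mu_F$. The shuffled sample is therefore not such a sample, even if $\sigma$ has no fixed point.

\paragraph{Pairing.}
The \emph{pairing scheme} uses $n_++2n_-$ observations. It returns $Z_1,\dots,Z_{n_+}$ and the pairs $(X_{n_++2i-1},Y_{n_++2i})$, $i\le n_-$. Its output has exactly the target law, and it is available when $a_++2a_-\le1$.

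\paragraph{Neighborhoods.}
A scheme can be tailored to any one law, so lower bounds must involve nearby laws. For $0<\eta<1$ we use
\[
\V_\eta(F_0)=\{F\ll F_0:\ |\dd F/\dd F_0-1|\le\eta\},
\]
where $F$ ranges over probability measures.

\subsection{Dependence through Maximal Correlation}

The maximal correlation $\rho(F)$ is the supremum of $\EE_F[f(X)g(Y)]$ over centered $f,g$ with variances at most one. If $F\ll\mu_F$, put $\Psi=\dd F/\dd\mu_F$ and $\chi^2(F)=\int(\Psi-1)^2\dd\mu_F$. Otherwise put $\chi^2(F)=\infty$. When $\chi^2(F)<\infty$, the singular value decomposition reads
\begin{equation}\label{eq:svd}
\Psi(x,y)=1+\sum_{j\ge1}\lambda_jf_j(x)g_j(y),\qquad \rho(F)=\lambda_1\ge\lambda_2\ge\dots\ge0 .
\end{equation}
Here $(f_j)$ and $(g_j)$ are centered orthonormal systems in $L^2(H)$ and $L^2(G)$, and $\sum_j\lambda_j^2=\chi^2(F)$. A finite sequence $(\lambda_j)$ is padded with zeros.

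\begin{definition}
If $\chi^2(F)<\infty$, put $v_j=a_++(1+\lambda_j)a_-$ and
\[
D(F;a_+,a_-)=\sup_{J\ge1}\tv{\cN(0,I_J)-\cN\big(0,\mathrm{diag}(v_1\vee1,\dots,v_J\vee1)\big)} .
\]
If $\chi^2(F)=\infty$, put $D(F;a_+,a_-)=\mathbb{I}\{a_++2a_->1\}$.
\end{definition}

In both cases, $D(F;a_+,a_-)>0$ if and only if $a_++c(F)a_->1$.

\section{METHODOLOGY AND THEORY}\label{sec:main}

\subsection{Subsampling with Antithetic Quotas}\label{ssec:scheme}

Suppose that $m$ of the $X_i$ and $m$ of the $Y_i$ are to be selected from $n$ observations, with $m/n\approx a$. The normalized sums of $f_1$ and $g_1$ over the selected points inherit a covariance $a\rho$ from the data. The selection adds to each of them a noise of variance $1-a$. We are free to correlate these two noises negatively, and they can cancel the inherited covariance precisely when $a\rho\le1-a$. The scheme below does this in all directions at once, after a discretization.

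Assume $a_++a_-<1$. Put $\ell=\lfloor\sqrt N\rfloor$, $n=N-n_+-\ell$ and $m=n_-$, so that $m/n\to a:=a_-/(1-a_+)\in(0,1)$.

\paragraph{Labels.}
Fix nested finite partitions of $\X$ that generate its $\sigma$-field, the $k$th having $k$ cells, some possibly empty. Do the same for $\Y$. At level $k\ge2$, the label $A$ of $X$ is the index of its cell, except that with probability $1/k$ it is replaced by a uniform element of $\{1,\dots,k\}$. The label $B$ of $Y$ is defined in the same way, with independent randomization. The law $\pi_k(F)$ of $(A,B)$ lies in the compact convex set $\Pi_k$ of $k\times k$ probability tables whose entries are all at least $k^{-4}$.

Let $d=2(k-1)$, and let $t(A,B)\in\{0,1\}^d$ list the indicators of the events $\{A=i\}$ and $\{B=i\}$, $i<k$. For $\pi\in\Pi_k$, let $\Sigma_1$ be the covariance matrix of $t$ under $\pi$, and $\Sigma_0$ its covariance matrix under the product of the margins of $\pi$. The matrix $R=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ has eigenvalues $1\pm\lambda_j(\pi)$, $j<k$. Define
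\[
\Xi(\pi)=\Sigma_0^{1/2}\big[(I-aR)_++k^{-1}I\big]\Sigma_0^{1/2}.
\]
This matrix is positive definite and continuous on $\Pi_k$. The scheme is given in Figure \ref{fig:scheme}.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.96\textwidth}
\begin{center}\textbf{Subsampling with Antithetic Quotas}\end{center}
\small
\textbf{Input.} Observations $Z_1,\dots,Z_N$ and a level $k\ge2$, with $N\ge(4k^3)^8$ and $m<n$.
\begin{enumerate}
\item \textbf{Splitting.} Keep the first $n_+$ observations as the positive sample. Label the others, and split them into a pilot block of size $\ell$ and a main block of size $n$. Let $\hat\pi$ be the point of $\Pi_k$ nearest to the empirical table of the pilot. Let $C\in\mathbb{Z}^d$ be the sum of $t(A_i,B_i)$ over the main block.

\item \textbf{Quotas.} Given $\hat\pi$ and $C$, let $Q$ be the law of
\[
M=\mathrm{round}\big((m/n)\,C+\sqrt m\,\xi\big),\qquad\xi\sim\cN(0,\Xi(\hat\pi)),
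\]
where rounding is coordinatewise. Let $U$ be the law of the label counts in two independent uniform subsets of size $m$ of the main block, one for the $X_i$ and one for the $Y_i$.

\item \textbf{Calibration under $\cH_0$.} Let $E$ be the event that some entry of the empirical table of the pilot differs by more than $N^{-1/8}$ from the product of its margins. Put $Q'=\mathbb{I}\{E\}\min(Q,N^{1/8}U)$. Let $\bar Q'$ be the average of $Q'$ over the $\ell!$ ways of pairing the $X$-labels of the pilot with its $Y$-labels. Draw $\widetilde M$ from
\[
\widetilde Q=Q'+(1-|Q'|)\,\frac{U-\bar Q'}{1-|\bar Q'|}.
\]

\item \textbf{Selection.} From the main block, select $m$ of the $X_i$ and $m$ of the $Y_i$, uniformly at random subject to having label counts $\widetilde M$. Put the two lists in independent uniformly random orders and pair them.
\end{enumerate}
\textbf{Output.} The positive sample, followed by these $m$ pairs.
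\end{minipage}}
\caption{The quota scheme at level $k$.}\label{fig:scheme}
\end{figure}

The level is allowed to grow slowly with $N$, along a sequence that does not depend on $F$.

\begin{theorem}[Achievability]\label{thm:upper}
For each $(a_+,a_-)$ there is a scheme with the following properties.
\begin{enumerate}
\item[(i)] $e_N(F)=0$ for every $N$ and every product law $F$.
\item[(ii)] $e_N(F)\to0$ for every $F$ such that $a_++c(F)a_-\le1$.
\item[(iii)] If $a_++a_-<1$, then for every $F$ with $\chi^2(F)<\infty$ and $\rho(F)<1$,
\[
\limsup_{N\to\infty}e_N(F)\le D\Big(F;0,\frac{a_-}{1-a_+}\Big).
\]
\end{enumerate}
\end{theorem}

By (i), this scheme can replace the shuffle in each of the two parts of the sample in \cite{LC} without affecting the type-I error guarantee.

\subsection{Lower Bounds for Arbitrary Schemes}

We first consider guarantees that are uniform over a set of laws.

\begin{theorem}[Uniform lower bound]\label{thm:uniform}
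Suppose that $b:=a_++2a_--1>0$ and that $F_0$ has atomless marginals. For every scheme and every $\eta\in(0,1)$,
\[
\liminf_{N\to\infty}\ \sup_{F\in\V_\eta(F_0)}e_N(F)\ \ge\ \frac{\kappa}{\kappa+288},\qquad\kappa=\eta^2b^2\big(1+\chi^2(F_0)\big).
\]
The right-hand side is read as $1$ if $\chi^2(F_0)=\infty$.
\end{theorem}

The proof hides weakly biased and weakly correlated signs in the fine structure of $F$. The scheme cannot learn these signs, but an observer who knows $F$ can use them to count how many input observations the output draws on. The target draws on $n_++2n_-$ observations, and the scheme has only $N$.

The next result no longer asks for uniformity. It shows that Theorem \ref{thm:upper}(ii) cannot be improved.

\begin{theorem}[Pointwise lower bound]\label{thm:point}
Suppose that $\chi^2(F_0)<\infty$, or that $F_0$ has atomless marginals. For every scheme and every $\eta\in(0,1)$,
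\[
\sup_{F\in\V_\eta(F_0)}\ \limsup_{N\to\infty}e_N(F)\ \ge\ D(F_0;a_+,a_-).
\]
The bound is positive whenever $a_++c(F_0)a_->1$.
\end{theorem}

For the budget $(p,1-p)$ of \cite{LC}, we have $v_1=1+(1-p)\rho(F_0)$. So no modification of the shuffle can make Proposition 1 of \cite{LC} true at that budget, even asymptotically, throughout a neighborhood of a dependent law covered by the theorem.

When only negative pairs are requested, the two bounds agree beyond the threshold as well.

\begin{corollary}[Exact limiting error]\label{cor:exact}
Let $a_+=0$ and $a_-<1$. If $\chi^2(F_0)<\infty$ and $\rho(F_0)<1$, then
\[
\lim_{\eta\to0}\ \inf_{(K_N)}\ \sup_{F\in\V_\eta(F_0)}\ \limsup_{N\to\infty}e_N(F)=D(F_0;0,a_-).
\]
\end{corollary}

\section{EXAMPLES}\label{sec:ex}

\begin{example}[Gaussian vectors]
A nondegenerate Gaussian pair has finite $\chi^2$-information, and its maximal correlation is its first canonical correlation \cite{Lanc}. In Example 1 of \cite{LC}, both vectors are standard, and the only nonzero cross-covariances are $\mathrm{Cov}(X^1,Y^j)=r$ for $j\le l$. Hence $c(F)=1+|r|\sqrt l$. For $l=5$ and $r=0.2$, a negative pair costs about $1.45$ observations. The scheme does not need to know that $F$ is Gaussian.
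\end{example}

\begin{example}[Weak dependence at full cost]
Let $I_j=(2^{-j},2^{1-j}]$ and $0<s<1$. On $(0,1]^2$, consider the density
\[
\Psi_s(x,y)=1-s+s\sum_{j\ge1}2^j\,\mathbb{I}\{x\in I_j,\ y\in I_j\}.
\]
Its marginals are uniform. On centered functions, the conditional expectation operator is $s$ times an orthogonal projection of infinite rank. So $\rho=s$ and $\chi^2=\infty$, and the cost is $2$ for every $s>0$, although the mutual information is finite and tends to $0$ with $s$. If the intervals $I_j$, $j>J$, are merged into a single block for some $J\ge1$, the rank becomes finite and the cost drops to $1+s$.
\end{example}

\section{CONCLUSION}\label{sec:conc}

For laws with atomless marginals, the cost of a negative pair is now known. It is $c(F)$ under pointwise convergence, and it is $2$ under locally uniform convergence, for which the pairing scheme is optimal.

These results concern the sampling step. They limit every argument that treats the manufactured data as i.i.d.\ and applies a two-sample theorem as a black box. They are not lower bounds on the power of independence tests, and we do not claim that the conclusion of the type-II error bound in \cite{LC} is false. Our perturbations are also rough, so the lower bounds need not hold within smoothness classes. Finally, the quota scheme is an asymptotic construction, and we give no rate for it. It remains open how large $N$ must be, on a $k\times k$ table, before a cost below two becomes possible.

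\appendix

\section{PRELIMINARIES}

\subsection{Two classical results}\label{app:classical}

\paragraph{Local asymptotic minimax theorem} (H\'ajek and Le Cam, see \cite[Theorem 3.11.5]{VW}).
Let $(P_{N,\theta})_{\theta\in\RR^J}$ be locally asymptotically normal with identity information. This means that, under $P_{N,0}$,
\[
\log(\dd P_{N,\theta}/\dd P_{N,0})=\theta^\top\Delta_N-|\theta|^2/2+o_\PP(1),\qquad\Delta_N\Rightarrow\cN(0,I_J).
\]
Then, for all randomized estimators $\hat\theta_N$ and every closed, convex, symmetric set $S$,
\begin{equation}\label{eq:lam}
\sup_{\Theta\text{ finite}}\ \liminf_{N}\ \max_{\theta\in\Theta}P_{N,\theta}\{\hat\theta_N-\theta\notin S\}\ \ge\ \cN(0,I_J)(S^c).
\end{equation}

\paragraph{Local limit theorem for multinomials.}
Fix $k$. For $\pi\in\Pi_k$, let $p=\EE_\pi t$, and let $q_s$ be the mass function of the sum of $s$ independent copies of $t$ under the product of the margins of $\pi$. This is the law of two independent multinomial vectors. As $s\to\infty$, the difference between $s^{d/2}q_s(z)$ and the density of $\cN(0,\Sigma_0)$ at $(z-sp)/\sqrt s$ tends to zero, uniformly in $z\in\mathbb{Z}^d$ and $\pi\in\Pi_k$. Consequently $q_s$ is within $o(1)$ in total variation of the law obtained by rounding $\cN(sp,s\Sigma_0)$.

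\subsection{The law of a shuffled sample}

The following identity is from \cite{BH} and \cite[Theorem 1]{JWX}. We include a short proof.

\begin{lemma}\label{lem:broken}
Let $\chi^2(F)<\infty$, and let $\sigma$ be a uniform permutation independent of the data. The sample $(X_i,Y_{\sigma(i)})_{i\le n}$ has density $L_n=\frac1{n!}\sum_\sigma\prod_i\Psi(x_i,y_{\sigma(i)})$ with respect to $\mu_F^{\otimes n}$, and
\[
\int L_n^2\,\dd\mu_F^{\otimes n}=\sum_{|\nu|\le n}\prod_{j\ge1}\lambda_j^{2\nu_j}.
\]
The sum is over sequences $\nu$ of nonnegative integers with $|\nu|=\sum_j\nu_j\le n$.
\end{lemma}

\begin{proof}
The formula for the density is immediate. Put $f_0=g_0=1$. Let $f_\nu$ be the sum of the products $f_{j_1}(x_1)\cdots f_{j_n}(x_n)$ in which each $j\ge1$ occurs $\nu_j$ times, normalized in $L^2$. Define $g_\nu$ in the same way. Both families are orthonormal. Expanding \eqref{eq:svd} and averaging over $\sigma$ gives $L_n=\sum_{|\nu|\le n}\big(\prod_j\lambda_j^{\nu_j}\big)f_\nu\otimes g_\nu$.
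\end{proof}

\subsection{Properties of the neighborhoods}

\begin{lemma}\label{lem:stab}
Let $F\in\V_\eta(F_0)$. The marginals of $F$ are atomless if and only if those of $F_0$ are. Also, $\chi^2(F)<\infty$ if and only if $\chi^2(F_0)<\infty$, and in that case, for all $j$,
\[
\frac{1-\eta}{1+\eta}\le\frac{1+\lambda_j(F)}{1+\lambda_j(F_0)}\le\frac{1+\eta}{1-\eta}.
\]
\end{lemma}

\begin{proof}
The marginals of $F$ have densities in $[1-\eta,1+\eta]$ with respect to those of $F_0$. This gives the first two claims. By the Courant--Fischer formula,
\[
1+\lambda_j(F)=1\vee\sup_{\dim\mathcal{E}=j}\ \inf_{(f,g)\in\mathcal{E}\setminus\{0\}}\frac{\Var_F(f(X)+g(Y))}{\Var_Ff(X)+\Var_Fg(Y)},
\]
where $\mathcal{E}$ ranges over subspaces of pairs of square-integrable functions, each taken modulo constants. Passing from $F_0$ to $F$ multiplies each variance by a factor in $[1-\eta,1+\eta]$.
\end{proof}

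The next lemma is a standard use of Baire's theorem. It turns uniform lower bounds into pointwise ones.

\begin{lemma}\label{lem:baire}
Suppose that $\limsup_Ne_N(F)<\epsilon$ for every $F\in\V_\eta(F_0)$. Then there are $F_1\in\V_\eta(F_0)$ and $\eta'\in(0,1)$ such that $\sup_{F\in\V_{\eta'}(F_1)}e_N(F)\le\epsilon$ for all large $N$.
\end{lemma}

\begin{proof}
The set $\V_\eta(F_0)$ is complete for the total variation distance, and each $e_N$ is continuous on it. It is covered by the closed sets $\{F:e_N(F)\le\epsilon\text{ for all }N\ge j\}$, $j\ge1$. One of these therefore contains a relatively open ball. Move the center of this ball slightly toward $F_0$. This gives a point $F_1$ of the ball that belongs to $\V_{\eta_1}(F_0)$ for some $\eta_1<\eta$. For small $\eta'$, the set $\V_{\eta'}(F_1)$ is contained in $\V_\eta(F_0)$ and in the ball.
\end{proof}

\section{TECHNICAL PROOFS}

\subsection{Proof of Theorem \ref{thm:upper}}

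If $a_++2a_-\le1$, use the pairing scheme. If $a_++a_-=1$, return the first $n_++n_-$ observations unchanged. This suffices because the condition in (ii) then holds only for product laws.

Assume from now on that $a_++a_-<1<a_++2a_-$. The condition in (ii) now forces $\chi^2(F)<\infty$, $\rho(F)<1$ and $a(1+\rho(F))\le1$, so (ii) follows from (iii). The positive sample has the right law and is independent of the rest of the output. We therefore study only the negative sample.

\paragraph{Step 1: the scheme is well defined and exact under $\cH_0$.}
Pair the labels of the pilot uniformly at random. Each entry of the resulting table is a hypergeometric variable divided by $\ell$. Its mean is the product of the margins, and its variance is at most $1/\ell$. By Chebyshev's inequality, $E$ occurs for a fraction at most $k^2N^{1/4}/\ell\le2k^2N^{-1/4}$ of the pairings. Hence
\[
\bar Q'\le2k^2N^{-1/8}U\le U/2 .
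\]
So $\widetilde Q$ is a probability measure. It is absolutely continuous with respect to $U$, which means that the quotas can always be met. Since $\bar Q'$ does not depend on the pairing of the pilot, the average of $\widetilde Q$ over all pairings is $\bar Q'+(U-\bar Q')=U$.

Under $\cH_0$, the law of the pilot labels is invariant under re-pairing, and the pilot is independent of the main block. Given the main block, $\widetilde M$ therefore has law $U$. The selected $X_i$ and $Y_i$ then form two independent uniform subsamples, and the negative sample has law exactly $\mu_F^{\otimes m}$. This proves (i) at every level $k$.

\paragraph{Step 2: the quotas at a fixed level.}
Fix $k$, and let the labels be i.i.d.\ with law $\pi\in\Pi_k$. We claim that, for all $N$ larger than some $N_k$ and all $\pi\in\Pi_k$,
\begin{equation}\label{eq:quota}
\tv{\mathrm{Law}(M)-q_m}\le D(\pi;0,a)+k^{-1/2},\qquad\PP\{Q(M)>N^{1/8}U(M)\}\le1/k .
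\end{equation}
The function $D(\cdot\,;0,a)$ is continuous on the compact set $\Pi_k$. It thus suffices to argue along sequences of tables that converge to some $\pi\in\Pi_k$.

Along such a sequence, $\hat\pi\to\pi$ in probability, and
\[
S_N:=\frac{(m/n)C-mp}{\sqrt m}\Rightarrow\cN(0,a\Sigma_1),
\]
where $p$ is computed from the current table. The density of $S_N+\xi$ at $z$ is the expectation of the $\cN(0,\Xi(\hat\pi))$ density at $z-S_N$. The integrand is bounded and continuous in $(S_N,\hat\pi)$, so these densities converge pointwise. By Scheff\'e's lemma, $S_N+\xi$ converges in total variation to the centered Gaussian law with covariance
\[
a\Sigma_1+\Xi(\pi)=\Sigma_0^{1/2}(\Lambda+k^{-1}I)\Sigma_0^{1/2},\qquad\Lambda=aR+(I-aR)_+ .
\]
The eigenvalues of $\Lambda$ are $1\vee a(1+\lambda_j(\pi))$, $j<k$, together with $k-1$ ones. Rounding does not increase total variation. By the local limit theorem,
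\begin{align*}
\limsup_N\tv{\mathrm{Law}(M)-q_m}&\le\tv{\cN(0,\Lambda+k^{-1}I)-\cN(0,I)}\\
&\le D(\pi;0,a)+\tv{\cN(0,\Lambda+k^{-1}I)-\cN(0,\Lambda)}.
\end{align*}
Since $\Lambda\succeq I$, the Kullback--Leibler divergence between the last two laws is at most $d/(4k^2)$. By Pinsker's inequality, their distance is at most $1/(2\sqrt k)$. This gives the first part of \eqref{eq:quota}.

For the second part, $Q(M)=O(N^{-d/2})$, because $\det\Xi$ is bounded below on $\Pi_k$. On the other hand,
\[
U(M)=q_m(M)\,q_{n-m}(C-M)/q_n(C).
\]
The vectors $M-mp$ and $C-np$ are $O_\PP(\sqrt N)$, and $m$ and $n-m$ are both of order $N$. The local limit theorem gives $1/U(M)=O_\PP(N^{d/2})$. Thus $Q(M)/U(M)=O_\PP(1)$, and the claim follows.

Choose the $N_k$ strictly increasing, with $N_k\ge(4k^3)^8$ and with $m<n$ for $N\ge N_2$. Use level $k$ when $N_k\le N<N_{k+1}$. For $N<N_2$, return the first $n_++n_-$ observations. This defines the scheme, with no reference to $F$.

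\paragraph{Step 3: reduction to the labels.}
Let $\chi^2(F)<\infty$ and $\rho(F)<1$. Regard the labels as part of the observations. This changes neither $\Psi$ nor the $\lambda_j$. Write $\pi_k=\pi_k(F)$ and $\Psi_k=\EE_{\mu_F}[\Psi\mid A,B]$. The latter is the likelihood ratio of the table $\pi_k$.

We have $\Vert\Psi_k-\Psi\Vert_2\to0$. Indeed, $\Psi$ can be approximated in $L^2$ by a bounded function of the cells at some fixed level. At every later level $k$, this function can be read from the labels except with probability $2/k$, and $\Psi_k$ is the best approximation of $\Psi$ by a function of the labels.

Conditioning on labels cannot increase singular values, so $\lambda_j(\pi_k)\le\lambda_j(F)$. Moreover $\sum_j\lambda_j(\pi_k)^2\to\sum_j\lambda_j(F)^2$. Hence $\lambda_j(\pi_k)\to\lambda_j(F)$ for each $j$. Since $\rho(F)<1$, it also follows that
\[
\tau_k^2:=\prod_j\frac1{1-\lambda_j(F)^2}-\prod_j\frac1{1-\lambda_j(\pi_k)^2}\longrightarrow0 .
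\]
Only finitely many $j$ satisfy $a(1+\lambda_j(F))>1$, so $D(\pi_k;0,a)\to D(F;0,a)$ as well.

Let $F_k=\Psi_k\,\mu_F$, a law on labeled pairs. It has the same marginals and the same table of labels as $F$. Let $L_n$ and $L_n^{(k)}$ be the densities of Lemma \ref{lem:broken} for $F$ and $F_k$. Under $\mu_F^{\otimes n}$, the function $L_n^{(k)}$ is the conditional expectation of $L_n$ given all the labels. By Pythagoras' theorem and Lemma \ref{lem:broken},
\[
\Vert L_n-L_n^{(k)}\Vert_2^2=\sum_{|\nu|\le n}\Big(\prod_j\lambda_j(F)^{2\nu_j}-\prod_j\lambda_j(\pi_k)^{2\nu_j}\Big)\le\tau_k^2 .
\]
The inequality holds for every $n$, because all the terms are nonnegative and their sum over all $\nu$ is $\tau_k^2$.

The scheme sees the pilot only through its labels, and the law of its output is unchanged if the main block is shuffled first. Replacing $F$ by $F_k$ therefore changes the law of the negative sample by at most $\tau_k/2$ in total variation.

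Under $F_k$, all the $X_i$ and $Y_i$ are independent given the labels, and each has its marginal law conditioned on its own label. Thus the conditional law of the negative sample given $\widetilde M$ coincides with that of a sample from $\mu_F^{\otimes m}$ given its label counts. We obtain
\begin{equation}\label{eq:reduce}
e_N(F)\le\tau_k/2+\tv{\mathrm{Law}(\widetilde M)-q_m}.
\end{equation}

\paragraph{Step 4: the calibration is negligible under an alternative.}
By (i), we may assume that $F\ne\mu_F$. Both $Q$ and $\widetilde Q$ dominate $Q'$. Together with \eqref{eq:quota}, this gives
\[
\tv{\mathrm{Law}(\widetilde M)-\mathrm{Law}(M)}\le\EE(1-|Q'|)\le\PP(E^c)+1/k .
\]
Since $\Vert\Psi_k-1\Vert_1\to\Vert\Psi-1\Vert_1>0$, there is $c_F>0$ such that, for large $k$, some entry of $\pi_k$ differs from the product of its margins by at least $c_F/k^2$. The pilot estimates this difference with error $O_\PP(N^{-1/4})$. Both $N^{-1/4}$ and the threshold $N^{-1/8}$ are $O(k^{-3})$, so $\PP(E^c)\to0$. Combining this with \eqref{eq:quota} and \eqref{eq:reduce},
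\[
e_N(F)\le D(\pi_k;0,a)+\tau_k/2+k^{-1/2}+k^{-1}+\PP(E^c)\longrightarrow D(F;0,a).
\]
This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

Let $\psi:\Z\to[0,1]$ be constant on the rectangles of a finite product partition. Put
\[
\alpha=\int\psi\,\dd F_0,\qquad\beta=\int\psi^2\,\dd\mu_{F_0},
\]
and assume that both are positive. The ratio $\alpha^2/\beta$ can be brought arbitrarily close to $1+\chi^2(F_0)$, or made arbitrarily large if $\chi^2(F_0)=\infty$. To see this, use multiples of truncations of $\Psi$ when $F_0\ll\mu_{F_0}$. Otherwise use multiples of $\mathbb{I}_S+\epsilon$, where $\mu_{F_0}(S)=0<F_0(S)$. Then approximate by step functions in $L^2(F_0+\mu_{F_0})$. With $\gamma=\eta/6$ and $\Delta=\gamma b\alpha$, it therefore suffices to prove the lower bound $\Delta^2/(\Delta^2+8\beta)$.

\paragraph{Step 1: a random perturbation.}
The marginals of $F_0$ are atomless. We can thus refine the two partitions that define $\psi$ into finitely many cells, each of marginal mass at most $1/r$. Attach two signs $u,u'$ to each cell of $\X$, and two signs $w,w'$ to each cell of $\Y$. All signs are independent and uniform on $\{-1,1\}$, and $\omega$ denotes their collection. Define
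\[
h(x,y)=\gamma\big[u(x)w(y)+\psi(x,y)\big(u'(x)+w'(y)\big)\big],\qquad\bar h=\int h\,\dd F_0,
\]
and $F_\omega=(1+h-\bar h)F_0$. Since $|h|\le3\gamma$, we have $F_\omega\in\V_\eta(F_0)$. The variables $h(z)$ and $h(z')$ are orthogonal unless $z$ and $z'$ share a cell in one coordinate. Hence $\EE\bar h^2\le18\gamma^2/r$.

Draw $\omega$, and then $N'$ observations from $F_\omega$. The joint density with respect to $\mathrm{Law}(\omega)\otimes F_0^{\otimes N'}$ is $\prod_i(1+h(Z_i)-\bar h)$. Let $r\to\infty$ with $N'$ fixed. Then $\bar h\to0$ in probability. With probability tending to one, the $X_i$ lie in distinct cells and so do the $Y_i$. Up to a vanishing error in total variation, we may therefore work in the following model.
\begin{itemize}
\item The data have law $F_0^{\otimes N'}$, and no two of them share a cell.
\item Given the data, the quadruples $(u(X_i),u'(X_i),w(Y_i),w'(Y_i))$ are independent, with mass functions $(1+h(Z_i))/16$.
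\item Given the data, all other signs are uniform and independent of each other and of these quadruples.
\end{itemize}
In this model, given the data, the pair $(u(X_i),w(Y_i))$ has mass function $(1+\gamma uw)/4$. Both $u'(X_i)$ and $w'(Y_i)$ have mean $\gamma\psi(Z_i)$.

We use the model in two ways. With $N'=N$, we apply the given scheme. With $N'=n_++2n_-$, we apply the pairing scheme, which produces the target law. For each $N$, we take $r$ so large that both approximation errors are below $1/N$. In either case the output is independent of $\omega$ given the data.

\paragraph{Step 2: a statistic that counts the observations used.}
Write the output as $(X'_j,Y'_j)$, $j\le n_++n_-$, and let $\psi_{jl}=\psi(X'_j,Y'_l)$. Define
\[
T=\frac1N\sum_{j,l}\psi_{jl}\,u(X'_j)\,w(Y'_l)-\frac1N\sum_j\big(u'(X'_j)+w'(Y'_j)\big).
\]
Let $\mathcal{G}$ be the event that the $X'_j$ lie in distinct cells, the $Y'_j$ lie in distinct cells, and $\sum_{j,l}\psi_{jl}^2\le\frac32\beta N^2$. For the pairing scheme, $N^{-2}\sum_{j,l}\psi_{jl}^2\to(a_++a_-)^2\beta\le\beta$ in probability, so $\PP(\mathcal{G})\to1$.

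Condition on the data and the output, assume that $\mathcal{G}$ holds, and write $\EE'$ and $\Var'$ for conditional moments. Let $\epsilon_i\in\{0,1\}$ indicate that the cell of $X_i$ contains some $X'_j$. Let $\epsilon'_i$ indicate that the cell of $Y_i$ contains some $Y'_l$. Write $j\sim l$ if, for a single index $i$, the point $X'_j$ is in the cell of $X_i$ and $Y'_l$ is in the cell of $Y_i$. This relation is a partial matching, and $\psi_{jl}=\psi(Z_i)$ in that case.

The product $u(X'_j)w(Y'_l)$ has conditional mean $\gamma$ if $j\sim l$, and $0$ otherwise. Therefore
\begin{equation}\label{eq:mean}
\EE'T=\frac\gamma N\sum_{i\le N'}\psi(Z_i)\big(\epsilon_i\epsilon'_i-\epsilon_i-\epsilon'_i\big)\ \ge\ -\frac\gamma N\sum_{i\le N'}\psi(Z_i),
\end{equation}
because $(1-\epsilon_i)(1-\epsilon'_i)\ge0$. The pairing scheme uses every observation, so it achieves equality. By the law of large numbers,
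\begin{equation}\label{eq:gap}
\begin{aligned}
\EE'T&\ge-\gamma\alpha-o_\PP(1)&&\text{for the given scheme},\\
\EE'T&=-\gamma\alpha-\Delta+o_\PP(1)&&\text{for the target}.
\end{aligned}
\end{equation}

Next we bound the variance. The products indexed by two distinct pairs $(j,l)$ and $(j',l')$ are conditionally uncorrelated, unless $j\sim l'$ and $j'\sim l$. In that case their covariance is $\gamma^2$. Each $(j,l)$ has at most one such partner. So the double sum in $T$ has conditional variance at most $(1+\gamma^2)\sum_{j,l}\psi_{jl}^2$. The single sum consists of at most $2N$ signs, which fall into independent groups of size at most two, so its conditional variance is at most $4N$. Since $\gamma\le1/6$, for large $N$ we have, on $\mathcal{G}$,
\begin{equation}\label{eq:var}
\Var'T\le\Big(\sqrt{\tfrac32(1+\gamma^2)\beta}+2/\sqrt N\Big)^2\le2\beta .
\end{equation}

\paragraph{Step 3: from the mean to total variation.}
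Let $\mathrm{cl}(z)=\max(-1,\min(z,1))$. This function is odd, nondecreasing and $1$-Lipschitz, and it satisfies $\mathrm{cl}(z)\ge z-z^2/4$. Put $s=(\Delta^2/4+2\beta)/\Delta$. Suppose that a random variable $W$ has mean at least $\Delta/2$ and variance at most $2\beta$. Shifting $W$ down until its mean equals $\Delta/2$ shows that
\[
\EE\,\mathrm{cl}(W/s)\ge\frac\Delta{2s}-\frac{\Delta^2/4+2\beta}{4s^2}=\frac{\Delta^2}{\Delta^2+8\beta}=:\delta_0 .
\]
Define a function of $\omega$ and the output by
\[
\varphi_\omega=\mathrm{cl}\big((T+\gamma\alpha+\Delta/2)/s\big)\ \text{ on }\mathcal{G},\qquad\varphi_\omega=1\ \text{ off }\mathcal{G}.
\]
By \eqref{eq:gap} and \eqref{eq:var}, its expectation is at least $\delta_0-o(1)$ for the given scheme, and at most $-\delta_0+o(1)$ for the target. Since $|\varphi_\omega|\le1$, the difference between these expectations is at most $2\,\EE_\omega e_N(F_\omega)$. Hence
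\[
\sup_{F\in\V_\eta(F_0)}e_N(F)\ge\EE_\omega e_N(F_\omega)\ge\delta_0-o(1).
\]
Finally, $\delta_0=\kappa'/(\kappa'+288)$ with $\kappa'=\eta^2b^2\alpha^2/\beta$. \qed

\subsection{Proof of Theorem \ref{thm:point}}

We may assume that $a_++c(F_0)a_->1$, since the bound is zero otherwise.

\paragraph{Infinite $\chi^2$-information.}
Suppose that the supremum in the theorem is smaller than some $\epsilon<1$, and take $F_1,\eta'$ from Lemma \ref{lem:baire}. By Lemma \ref{lem:stab}, $F_1$ has atomless marginals and $\chi^2(F_1)=\infty$. Theorem \ref{thm:uniform} then gives $\sup_{F\in\V_{\eta'}(F_1)}e_N(F)\to1$, a contradiction.

\paragraph{Finite $\chi^2$-information.}
Let $F_1$ satisfy $\chi^2(F_1)<\infty$ and $v_J(F_1)>1$, and put $V=\mathrm{diag}(v_1(F_1),\dots,v_J(F_1))$. We first show that, for every $\eta'\in(0,1)$,
\begin{equation}\label{eq:gauss}
\liminf_N\ \sup_{F\in\V_{\eta'}(F_1)}e_N(F)\ \ge\ D_J(F_1):=\tv{\cN(0,I_J)-\cN(0,V)}.
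\end{equation}

Since $a_++a_-\le1$, we have $\lambda_J(F_1)>0$. Using the decomposition \eqref{eq:svd} of $F_1$, define
\[
h_j(x,y)=\frac{f_j(x)+g_j(y)}{\sqrt{2(1+\lambda_j)}},\qquad j\le J.
\]
These functions are centered and orthonormal under $F_1$. Under $\mu_{F_1}$ they are centered and orthogonal, with variances $1/(1+\lambda_j)$. Let $h^N$ be the vector $h=(h_j)_{j\le J}$, truncated coordinatewise at $\pm N^{1/4}$ and recentered under $F_1$. Then $h^N\to h$ in $L^2(F_1)$. For each fixed $\theta\in\RR^J$ and large $N$,
\[
F_{N,\theta}=\big(1+N^{-1/2}\theta^\top h^N\big)F_1\in\V_{\eta'}(F_1).
\]
A second-order expansion of the logarithm shows that $(F_{N,\theta}^{\otimes N})_\theta$ is locally asymptotically normal with identity information.

From a positive sample $(Z_i^+)$ and a negative sample $(Z_i^-)$, form the estimator
\[
\hat\theta_j=\frac1{v_j\sqrt N}\Big(\sum_{i\le n_+}h_j(Z_i^+)+(1+\lambda_j)\sum_{i\le n_-}h_j(Z_i^-)\Big).
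\]
The function $h_j$ is a sum of a function of $x$ and a function of $y$. It therefore has the same mean under $F_{N,\theta}$ and under $\mu_{F_{N,\theta}}$, namely $(\theta_j+o(1))/\sqrt N$. The densities of these two laws with respect to $F_1$ and $\mu_{F_1}$ tend to one uniformly. Under the target law associated with $F_{N,\theta}$, Lindeberg's theorem thus gives
\[
\hat\theta-\theta\Rightarrow\cN(0,V^{-1}).
\]

When it is applied to the output of the scheme, $\hat\theta$ is a randomized estimator based on $F_{N,\theta}^{\otimes N}$, and so it obeys \eqref{eq:lam}. Take the ellipsoid $S=\{z:z^\top(V-I)z\le\log\det V\}$. This is the set on which the density of $\cN(0,V^{-1})$ is at least that of $\cN(0,I_J)$. Comparing the probabilities of $\{\hat\theta-\theta\notin S\}$ under the scheme and under the target, we find that the left-hand side of \eqref{eq:gauss} is at least
\[
\cN(0,I_J)(S^c)-\cN(0,V^{-1})(S^c)=\tv{\cN(0,I_J)-\cN(0,V^{-1})}=D_J(F_1).
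\]
This proves \eqref{eq:gauss}.

Now fix $J$ with $v_J(F_0)>1$. By Lemma \ref{lem:stab}, if $\eta$ is small then $v_J(F_1)>1$ for all $F_1\in\V_\eta(F_0)$. Lemma \ref{lem:baire} and \eqref{eq:gauss} give
\[
\sup_{F\in\V_\eta(F_0)}\limsup_Ne_N(F)\ \ge\ \inf_{F_1\in\V_\eta(F_0)}D_J(F_1).
\]
The left-hand side is nondecreasing in $\eta$. The right-hand side tends to $D_J(F_0)$ as $\eta\to0$, again by Lemma \ref{lem:stab}. So the left-hand side is at least $D_J(F_0)$ for every $\eta$. Taking the supremum over all $J$ with $v_J(F_0)>1$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:exact}}

The lower bound is Theorem \ref{thm:point}. For the upper bound, choose $J$ with $a_-(1+\lambda_J(F_0))<1$. By Lemma \ref{lem:stab}, if $\eta$ is small then every $F\in\V_\eta(F_0)$ satisfies this inequality, as well as $\chi^2(F)<\infty$ and $\rho(F)<1$. On this neighborhood, $D(F;0,a_-)$ is a continuous function of $(\lambda_1(F),\dots,\lambda_J(F))$. By the same lemma, its supremum over $\V_\eta(F_0)$ tends to $D(F_0;0,a_-)$ as $\eta\to0$. Theorem \ref{thm:upper}(iii) gives the result. \qed

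\end{document}
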